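# Forward Regression With Arbitrary Errors: A Screening Threshold for Independent Generalized Normal Predictors

Claude

*Autonomous unpublished manuscript*

Wang (2009) proved that forward regression (FR) is screening consistent when the predictors and errors are normal. We ask how far normality can be relaxed. We take $n$ observations on $d$ independent predictors with density proportional to $\exp(-|x/c|^\theta)$, where $\theta\ge1$ and $\log d\asymp n^\xi$ for some $0<\xi<1$. The true model is polynomially smaller than $n/\log d$, and its coefficients are within polynomial factors of each other. For every error vector independent of the design, we determine, up to a power of $\log n$, the signal strength that is necessary and sufficient for FR to find all relevant predictors within $n/\log d$ steps. This threshold is the same for the conjugate exponents $\theta$ and $\theta/(\theta-1)$, and it is largest for normal predictors. With Laplace predictors and errors of tail index $1<\alpha<2$, it has the exponent of the adaptive Huber rate $(\log d/n)^{1-1/\alpha}$, although FR uses only least squares. The price is a long path: nearly $n/\log d$ steps may be needed to find a single relevant predictor.

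KEY WORDS: Forward regression; Heavy-tailed error; Lower bound; Screening consistency; Stein's method; Ultra-high dimensional predictor.

## 1. INTRODUCTION

Forward regression is a standard way to reduce a very large set of predictors to a short list. Its screening theory goes back to Wang (2009). Suppose that $\log d=O(n^\xi)$, that there are $O(n^{\xi_0})$ relevant predictors, and that their coefficients are at least of order $n^{-\xi_{\min}}$. Wang showed that FR finds them all in $O(n^{2\xi_0+4\xi_{\min}})$ steps if $\xi+6\xi_0+12\xi_{\min}<1$. His proof assumes normal errors, a well conditioned normal design, and a bounded coefficient vector. His Example 5 examines normality by simulation, with independent exponential predictors and errors, and finds similar coverage. This invites the question of what the two distributions contribute to the theorem.

Later work gives further sufficient conditions. Ing and Lai (2011) and Chen, Gao, Jiang, and Tsay (2025) treat greedy screening under exponential moment conditions. Zhang (2011) and Kozbur (2017) give deterministic bounds, in which the errors enter through their largest correlations with the predictors. For independent normal predictors, Tropp and Gilbert (2007) and Fletcher and Rangan (2012) give conditions under which the related orthogonal matching pursuit makes no false selection. Under heavy-tailed errors, however, least squares can lose a power of $n$ (Han and Wellner 2019). The usual remedy is to change the loss. With $1<\alpha<2$ finite moments, adaptive Huber regression has the estimation rate $(\log d/n)^{1-1/\alpha}$, apart from a sparsity factor (Sun, Zhou, and Fan 2020).

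The closest precedent for our findings lies in compressed sensing. A matrix with heavy-tailed entries can represent a spiky error vector with coefficients of small $\ell_1$ norm. This improves the error bounds of $\ell_1$ minimization (Foucart 2014; Krahmer, Kümmerle, and Rauhut 2018; Guédon et al. 2019). Heavier covariate tails also improve minimax rates under response contamination (Diakonikolas et al. 2026). These results do not say which variables a greedy path selects.

We give lower and upper bounds for FR that match up to logarithms for each individual error vector. They concern independent generalized normal predictors and paths of length about $n/\log d$. To our knowledge, no such characterization was available for a nonnormal design. It has three consequences.

First, normal predictors are the least favorable in this family. Both lighter and heavier tails can lower the threshold by a power of $n$, and conjugate tail exponents lower it equally. Second, the largest correlation between errors and predictors can be the wrong measure of difficulty. With Laplace predictors and one gross error, it overstates the threshold by a factor of order $\log d\asymp n^\xi$. Third, Wang's conclusion that a finite model is found in finitely many steps does not extend to this setting.

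Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 works out two examples. Section 5 discusses what remains open. The proofs are in the Appendices.

## 2. FORWARD REGRESSION METHOD

### 2.1 The Model and Notations

We observe a design $X=(x_1,\ldots,x_d)\in\mathbb R^{n\times d}$ and a response
$$Y=X\beta+\varepsilon\in\mathbb R^n. \tag{2.1}$$
The true model is $\mathcal T=\{j:\beta_j\ne0\}$, with size $d_0$, and $\beta_{\min}=\min_{j\in\mathcal T}|\beta_j|$. The submatrix with columns in $\mathcal M$ is $X_{\mathcal M}$, and $\|\cdot\|$ is the Euclidean or operator norm. Throughout,
$$L=\log d.$$

### 2.2 The FR Algorithm

Start from $\mathcal S^{(0)}=\emptyset$. Given $\mathcal S^{(k)}$, let $Q_k$ project onto the orthogonal complement of the selected columns, and put
$$r_k=Q_kY,\qquad g_k(x)=|x^\top r_k|/\|Q_kx\|.$$
FR forms $\mathcal S^{(k+1)}$ by adding the unselected index $j$ that maximizes $g_k(x_j)$, with ties broken by index. We write $g_k$ for the maximum, so that $\|r_{k+1}\|^2=\|r_k\|^2-g_k^2$. This is the algorithm of Wang (2009).

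## 3. THEORETICAL PROPERTIES

### 3.1 The Technical Conditions

We use the following conditions, in which $\theta,\nu,\xi,\xi_0$ are constants.

(C1) *Predictors.* The entries of $X$ are independent, with density $f(x)\propto\exp(-|x/c_\theta|^\theta)$. Here $1\le\theta<\infty$, and $c_\theta$ makes the variance one.

(C2) *Errors.* The vector $\varepsilon\ne0$ is nonrandom and otherwise arbitrary.

(C3) *Dimensions.* $\nu^{-1}n^\xi\le L\le\nu n^\xi$ and $1\le d_0\le\nu n^{\xi_0}$, where $\xi>0$, $\xi_0\ge0$, and $\xi+\xi_0<1$.

(C4) *Coefficients.* $\|\beta\|\le n^\nu\beta_{\min}$.

The cases $\theta=1$ and $\theta=2$ are the Laplace and normal distributions. Our probability bounds are uniform in $\varepsilon$ and $\beta$. Random errors independent of $X$ are therefore covered by conditioning, with no moment assumption. Condition (C4) follows from Wang's condition on the coefficients.

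### 3.2 The Screening Threshold

Define
$$p=\min\{\theta,\ \theta/(\theta-1)\}\in[1,2],\qquad \rho_p(t)=\min(t^2,|t|^p).$$
Let $s_p>0$ be the unique solution of the first equation below, and define $\beta^*$ by the second:
$$\sum_{i=1}^n\rho_p(\varepsilon_i/s_p)=L,\qquad \beta^*=\frac{L\,s_p}{n}. \tag{3.1}$$
Put $K_n=\lfloor n(\log n)^2/L\rfloor$. The constant $C_\theta$ below depends only on $\theta$.

*Theorem 1.* Assume (C1)–(C3). With probability tending to one:

(a) No $j\in\mathcal T$ with $|\beta_j|\le\beta^*(\log n)^{-C_\theta}$ belongs to $\mathcal S^{(K_n)}$.

(b) If $\theta=2$ and $\max_j|\beta_j|\le\beta^*/10$, then $\mathcal T\cap\mathcal S^{(n-1)}=\emptyset$.

The next theorem shows that part (a) is sharp up to the logarithmic factor.

*Theorem 2.* Assume (C1)–(C4) and $\beta_{\min}\ge\beta^*(\log n)^{C_\theta}$. Then
$$P\big(\mathcal T\subset\mathcal S^{(\lfloor n/L\rfloor)}\big)\to1.$$
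If $\theta\ge2$, then also $P(\mathcal S^{(d_0)}=\mathcal T)\to1$.

The threshold does not involve $d_0$. It is nondecreasing in $p$, so for every error vector its largest value, $\sqrt L\|\varepsilon\|/n$, is attained by normal predictors.

The conjugate exponent has a simple source. FR selects the same indices when the response and all columns are rotated together. An infinitesimal rotation changes the log density of a column by a bilinear form in the column and its score. These two vectors have tail exponents $\theta$ and $\theta/(\theta-1)$, and the heavier tail determines $p$.

*Corollary 1.* Assume (C1), (C3), and (C4), with $\beta_{\min}\asymp n^{-\xi_{\min}}$. Let the errors be iid from a fixed distribution, independently of $X$. Suppose either that $P(|\varepsilon_1|>t)\asymp t^{-\alpha}$ as $t\to\infty$ for some $0<\alpha<2$, or that $0<E\varepsilon_1^2<\infty$, in which case put $\alpha=2$. Define
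$$\xi^*=1-\frac1\alpha-\xi\Big\{1-\frac1{\max(p,\alpha)}\Big\}.$$
Then $P(\mathcal T\subset\mathcal S^{(K_n)})$ tends to one if $\xi_{\min}<\xi^*$, and to zero if $\xi_{\min}>\xi^*$.

With finite variance, the boundary is $\xi+2\xi_{\min}=1$ for every $\theta$. Normality then has no effect on the exponents, in line with Wang's simulation. With $1<\alpha<2$, the boundary equals the adaptive Huber exponent $(1-\xi)(1-1/\alpha)$ exactly when $\theta\le\alpha$ or $\theta\ge\alpha/(\alpha-1)$. It is strictly worse on the interval between these values, which contains the normal case.

### 3.3 The Number of Steps

For $\theta<2$, the path length in Theorem 2 cannot be reduced by any power of $n$, even if $d_0=1$.

*Theorem 3.* Assume (C1)–(C3) with $\theta<2$ and $\mathcal T=\{j\}$, and let $\varepsilon$ have one nonzero entry. Fix a sufficiently small $\delta>0$, and let $|\beta_j|=n^\delta\beta^*$. With probability tending to one, $j$ is selected after step $\lfloor n^{1-2\delta}/L\rfloor$ and no later than step $\lfloor n/L\rfloor$.

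Thus conjugate exponents share a threshold but reach it differently. Light tails lead to no false selections, whereas heavy tails may require a great many.

## 4. EXAMPLES

*Example 1* (One gross error). If the only nonzero error is $M>0$, then
$$\beta^*=ML^{1-1/p}/n.$$
The cost of the dimension is $L^{1/2}$ for normal predictors, and $L^{1/3}$ for both $\theta=3/2$ and $\theta=3$. For Laplace predictors it disappears, since $M/n$ is already the order of the error in a least squares coefficient when the true model is known.

Here is the intuition for the Laplace case. Many irrelevant columns have an entry of order $L$ in the contaminated row. Their inner products with $\varepsilon$ have order $ML$, so FR selects them first. Averaging $k$ of them cancels the gross error and leaves diffuse noise of squared norm about $M^2n/(kL^2)$. At $k\approx n/L$, the norm of the error has fallen by a factor of $\sqrt L$. The main difficulty in the proof is to show that these $k$ adaptive selections do not also remove the signal.

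*Example 2* (Student errors). Let the errors have the $t$ distribution with $3/2$ degrees of freedom. Take $\xi=3/4$ and two fixed nonzero coefficients. For normal predictors, $\xi^*=-1/24$, so $\beta^*\to\infty$ in probability. By Theorem 1(b), even the complete path of $n$ models fails to cover $\mathcal T$, with probability tending to one. For Laplace predictors, and for every $\theta\ge3$, we have $\xi^*=1/12$, and FR is screening consistent. The errors, coefficients, dimension, and covariance matrix are the same in all these cases.

## 5. CONCLUDING REMARKS

For independent generalized normal predictors, (3.1) describes how the errors and the predictor tails jointly limit FR. It is a threshold for this algorithm, and other procedures may do better. Several questions remain. For $\theta\ne2$, our lower bound covers the first $K_n$ steps, not the entire path. We have not optimized the logarithms or analyzed a stopping rule. Correlated predictors and the one-sided exponential design of Wang's Example 5 are outside (C1).

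## APPENDIX A: THREE LEMMAS AND THEIR PROOFS

FR is invariant under rescaling of $Y$, so in Appendices A–D we assume $s_p=1$. Then $\beta^*=L/n$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. Our estimates are uniform in the indices $j$ and $k$, so we may take unions over polynomially many of them. We write $a\lesssim b$ if $a\le(\log n)^Cb$ for large $n$, with an exponent depending only on $\theta$. The positive constants $c$ and $C$ may change from line to line.

Let $F$ be the law of a column. Define the score and the Stein kernel by
$$\psi=-f'/f\ \propto\ \operatorname{sign}(x)|x|^{\theta-1},\qquad \tau(x)=f(x)^{-1}\int_x^\infty tf(t)\,dt.$$
Then $\tau\psi-\tau'=x$ and $E\tau(X_{11})=EX_{11}\psi(X_{11})=1$. The function $\tau$ is even, and the inequality $(x+t)^\theta\ge x^\theta+t^\theta$ for $x,t\ge0$ gives $0<\tau(x)\le C(1+|x|)$. Scalar functions act on vectors and matrices entrywise. Write $\psi_l=\psi(x_l)$ and $\Psi=\psi(X)$.

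For a given $j\in\mathcal T$, we may assume $\beta_j>0$ by symmetry, and we put
$$v=x_j,\qquad y=\varepsilon+\beta_jv,\qquad D=\operatorname{diag}\{\tau(v_i)\}.$$
Standard tail bounds give, w.o.p., $\|v\|_\infty\le\log^2n$, $\|v\|^2=n\{1+o(1)\}$, $\|D\|\lesssim1$, and $|\operatorname{tr}D-n|\lesssim\sqrt n$. They also give $\|X_{\mathcal T}\|\lesssim\sqrt n$, and $|a^\top v|+|a^\top\psi(v)|\lesssim\|a\|$ for $a$ independent of $v$.

Call a vector $u$ *tame* if $\sum_i\rho_p(u_i)\le L$. The error vector is tame. Separating the entries with $|u_i|>1$ shows that a tame vector has the form
$$u=u'+u'',\qquad \|u'\|\le\sqrt L,\quad\|u''\|_1\le L. \tag{A.1}$$
Also, $J=\{i:|\varepsilon_i|\le1\}$ has at least $n-L$ elements. If $w=\tanh u$, then
$$\|w\|_\infty\le1,\qquad\max(\|w\|^2,\|u-w\|_1)\le\sum_i\rho_p(u_i). \tag{A.2}$$

For a set $I$ of rows with $L_I=\sum_{i\in I}\rho_p(\varepsilon_i)>0$, put $h=L/L_I$. Define $z=z^I$ by $z_i=\rho_p(\varepsilon_i)/(L_I\varepsilon_i)$ if $i\in I$ and $\varepsilon_i\ne0$, and by $z_i=0$ otherwise. Since $\rho_p(t)/|t|$ is nondecreasing in $|t|$,
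$$z^\top\varepsilon=\sum_i|z_i\varepsilon_i|=1,\qquad\|z\|^2\le h/L,\qquad\sum_i|z_iu_i|\le2h\ \text{ for tame }u. \tag{A.3}$$

Write $\|Z\|_{(m)}=(E|Z|^m)^{1/m}$. Let $W$ be either $x$ or $\psi(x)$, where $x\sim F$. For fixed $a$,
$$\|z^\top W\|_{(2L)}\le Ch,\qquad\|a^\top W\|_{(2L)}\le C(\sqrt L\|a\|+L\|a\|_\infty). \tag{A.4}$$
The second bound is Bernstein's inequality. Its last term can be dropped when the entries are sub-Gaussian, namely for $W=x$ with $\theta\ge2$ and for $W=\psi(x)$ with $\theta\le2$.

For the first bound, note that $W_i$ is symmetric and $Ee^{c|W_i|^p}<\infty$. If $|\varepsilon_i|\le1$, then $Ee^{c\varepsilon_iW_i}\le e^{C\varepsilon_i^2}$. Otherwise use $|\varepsilon_i|^{p-1}|W_i|\le|\varepsilon_i|^p+|W_i|^p$. Hence $E\exp(\pm cL_Iz^\top W)\le e^{CL}$, which gives the bound.

By Markov's inequality, a bound on a $2L$th moment norm, multiplied by $e$, holds simultaneously for $d$ columns with probability at least $1-1/d$. In particular, w.o.p.,
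$$\max_l\,(|z^\top x_l|+|z^\top\psi_l|)\le Ch. \tag{A.5}$$

The first lemma replaces the sparse eigenvalue bounds of Wang (2009). An upper sparse eigenvalue bound can fail when $\theta<2$. However, the columns remain nearly biorthogonal to their scores.

*Lemma 1.* Let $1\le K\le K_n$. W.o.p., the following hold for all $\mathcal M$ with $|\mathcal M|\le2K$.

(a) If $KL=o(n)$, then $\|(X_{\mathcal M}\gamma)_J\|\ge\sqrt n\|\gamma\|/2$ for all $\gamma$.

(b) If $j\notin\mathcal M$, $u$ is tame, and $w=\tanh u$, then $\|X_{\mathcal M}^\top Dw\|+\|\Psi_{\mathcal M}^\top Dw\|\lesssim\sqrt{nL}$.

(c) If, in (b), $u=y/s-X_{\mathcal M}\gamma$ with $s\ge1$ and $\beta_j/s+\|\gamma\|\le4\sqrt{L/n}$, then
$$\|\Psi_{\mathcal M}^\top Dw+(\operatorname{tr}D)\gamma\|\lesssim\sqrt K\,L.$$

*Proof.* We use Theorem 1.1 of Oliveira (2016). Take $N$ iid isotropic vectors in $\mathbb R^m$ whose unit linear forms have fourth moments at most $H^2$. With probability at least $1-\delta$, their sample second moment matrix has smallest eigenvalue at least $1-CH[\{m+2\log(2/\delta)\}/N]^{1/2}$. Applying this to the rows in $J$, with $\delta=d^{-2K-2}$, and taking a union over $\mathcal M$ proves (a).

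Obtain $\bar X$ and $\bar\Psi$ by setting to zero all entries at positions where $|X_{il}|>\log^2n$. The variable $Z=(|X_{11}|+|\psi(X_{11})|)1\{|X_{11}|>\log^2n\}$ satisfies $Ee^{cZ}\le1+1/n$. Chernoff's bound therefore gives, w.o.p.,
$$\max_l\,(\|x_l-\bar x_l\|_1+\|\psi_l-\bar\psi_l\|_1)\le CL. \tag{A.6}$$

The truncated entries are symmetric and bounded by a power of $\log n$. Conditioning on $v$, we obtain w.o.p., for all $\mathcal M\not\ni j$ and $l\ne j$,
$$\begin{gathered}\|\bar X_{\mathcal M}\|+\|\bar\Psi_{\mathcal M}\|\lesssim\sqrt n,\qquad
\|\bar\Psi_{\mathcal M}^\top D\bar X_{\mathcal M}-(\operatorname{tr}D)\,\mathrm{Id}\|\lesssim\sqrt{nKL},\\
|\bar\psi_l^\top Dy|\lesssim L+\beta_j\sqrt{nL}.\end{gathered} \tag{A.7}$$
For the first two bounds, apply Hoeffding's and Bernstein's inequalities, respectively, to the bilinear forms. Then take a union over $1/4$-nets of the unit spheres and over at most $d^{2K+1}$ sets, using $KL\lesssim n$. In the second bound, each summand is $\tau(v_i)$ times a product of two sub-Gaussian variables with norms $\lesssim1$, and $E\bar\Psi_{11}\bar X_{11}=1+O(1/n)$. The third bound follows from Hoeffding's inequality and (A.1) for $\varepsilon$.

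By (A.2), (A.6), and (A.7), the left side of (b) is $\lesssim\sqrt{nL}+\sqrt KL\lesssim\sqrt{nL}$. For (c), omit the subscript $\mathcal M$ and write
$$\Psi^\top Dw=(\Psi-\bar\Psi)^\top Dw+\bar\Psi^\top D(w-u)+\bar\Psi^\top Dy/s-\bar\Psi^\top D(X-\bar X)\gamma-\bar\Psi^\top D\bar X\gamma.$$
Each of the first four vectors has entries $\lesssim L$ in absolute value. For the fourth, this uses $\|\gamma\|_1\le\sqrt{2K}\|\gamma\|\lesssim1$. By (A.7), the last vector differs from $-(\operatorname{tr}D)\gamma$ by $\lesssim\sqrt KL$ in norm. ∎

For $\mathcal T'\subset\mathcal T$, the *$\mathcal T'$-path* is FR applied to the same response $Y$, with candidates restricted to $\mathcal T^c\cup\mathcal T'$. We retain the notation of Section 2.2 for it. The full path agrees with this path until the full path selects a member of $\mathcal T\setminus\mathcal T'$.

Let $\mathcal G_K$ be the $\sigma$-field generated by $X_{\mathcal T}$ and by the indices and values of the first $K$ selected columns. Define
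$$\mathcal R_K=\bigcup_{k<K}\{x:g_k(x)>g_k\},\qquad\Xi=-\log F(\mathcal R_K^c).$$
Finally, let $\chi(t)=t^2$ for $|t|\le1$ and $\chi(t)=|t|^\theta$ otherwise.

*Lemma 2.* Consider a $\mathcal T'$-path, and let $n^c\le K\le n-1$.

(a) Given $\mathcal G_K$, the unselected irrelevant columns are iid with law $F(\cdot\mid\mathcal R_K^c)$. Moreover, $Ee^{d\Xi/4}\le2^K$, so $F(\mathcal R_K)\le\Xi\le4K/d$ w.o.p.

(b) W.o.p., for all $k<K$ and all $m\in\mathbb R^n$ with $\sum_i\chi(m_i)\le L$,
$$m^\top r_k\le g_k(\|Q_km\|+C\sqrt n).$$

*Proof.* For $k\le n-2$, the residual is almost surely nonzero and $g_k(x)$ has a continuous distribution under $F$. Up to null sets, a specified path imposes just one constraint on each unselected irrelevant column: it must lie outside $\mathcal R_K$. This proves the assertion about the conditional law.

At step $k+1$ there remain $N\ge d/2$ irrelevant columns, and $g_k$ is at least their largest score. Hence $F(\mathcal R_{k+1}^c)/F(\mathcal R_k^c)\ge Z_k^{1/N}$, where $Z_k$ is uniform on $(0,1)$ given $\mathcal G_k$. Since $EZ_k^{-1/2}=2$, iterated conditioning proves (a).

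The Kullback–Leibler divergence of $f(\cdot-t)$ from $f$ is $c_\theta^{-\theta}E(|X_{11}+t|^\theta-|X_{11}|^\theta)$. This even function has a locally bounded second derivative, by integration by parts, and so is at most $C\chi(t)$. For $0<c_0\le1$, the translate of $F$ by $c_0m$ thus has divergence at most $Cc_0L$. This translate gives probability at least $1/4$ to
$$\mathcal A=\{x:(x-c_0m)^\top r_k\ge0,\ \|x-c_0m\|\le2\sqrt n\}.$$
The data processing inequality yields $F(\mathcal A)\ge\exp\{-4(Cc_0L+\log2)\}\ge d^{-1/2}$ for small $c_0$. On the event $F(\mathcal R_K)\le4K/d$, some $x\in\mathcal A$ must therefore satisfy $g_k(x)\le g_k$. For this $x$,
$$c_0m^\top r_k\le x^\top r_k\le g_k(c_0\|Q_km\|+2\sqrt n).\qquad∎$$

The last lemma is the main tool. It locates the inner product between a relevant column and an adaptively chosen vector. The general devices are known: Stein identities from small rotations (Meckes 2008) and tail bounds from Stein identities (Chatterjee 2007). Here they avoid the discontinuities of the FR path, because the selected indices are constant along a joint rotation.

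Consider the $(\mathcal T\setminus\{j\})$-path. It is a function of $y$ and the columns $x_l$, $l\ne j$. Call a $\mathcal G_K$-measurable vector $u$ *equivariant* if applying an orthogonal matrix $O$ to all these arguments replaces $u$ by $Ou$. The residuals are equivariant, and the numbers $g_k$ are invariant.

*Lemma 3.* Suppose that $\max(d_0,n^c)\le K\le K_n$ and $0<\beta_j\le n^{o(1)}\sqrt{L/n}$. Let $z=z^I$ with $h\le n^{o(1)}$. Let $u$ be equivariant and w.o.p. tame. Put $w=\tanh u$, $\mathcal M=(\mathcal S^{(K)}\cup\mathcal T)\setminus\{j\}$, and
$$\mu=(\operatorname{tr}D)z^\top u-(X_{\mathcal M}^\top z)^\top\Psi_{\mathcal M}^\top Dw+(\Psi_{\mathcal M}^\top z)^\top X_{\mathcal M}^\top Dw.$$
If $|\mu-\mu_0|\le\Delta$ w.o.p. for nonrandom $\mu_0$ and $\Delta$, then w.o.p.
$$|v^\top w-\beta_j\mu_0|\lesssim\beta_j(\Delta+hKL)+L^{2/3}.$$

*Proof.* Replace $u$ by zero when $\|u\|>2L$. This preserves equivariance, and by (A.1) it leaves $u$ unchanged w.o.p. With $e_i$ the coordinate vectors, define
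$$G=v^\top w,\qquad\omega=Dw,\qquad\Lambda=\operatorname{diag}(1-w_i^2),$$
$$A_i=e_iz^\top-ze_i^\top,\qquad B=\sum_i\omega_iA_i=\omega z^\top-z\omega^\top.$$

*Step 1* (An identity). Let $\pi$ be the joint density of $y$ and the $x_l$, $l\ne j$. Let $\partial_i$ be the derivative at $t=0$ when $e^{tA_i}$ is applied to all these vectors. Since $v=(y-\varepsilon)/\beta_j$,
$$\partial_iv=A_iy/\beta_j,\qquad\partial_iw=\Lambda A_iu,\qquad
\partial_i\log\pi=-\psi(v)^\top A_iy/\beta_j-\sum_{l\ne j}\psi_l^\top A_ix_l.$$
Let $\zeta$ be smooth and bounded, with bounded derivative. The function $\omega_i\zeta(G)\pi$ is Lipschitz along each orbit. Its Lipschitz constant is integrable, because $\pi$ decays exponentially and the other factors grow polynomially. Rotations preserve Lebesgue measure, so $\int\partial_i\{\omega_i\zeta(G)\pi\}=0$. Multiplying by $\beta_j$, summing over $i$, and using $\tau\psi-\tau'=x$ gives
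$$E\{\zeta(G)U\}=E\{\zeta'(G)V\}, \tag{A.8}$$
where $V=w^\top By+\beta_jv^\top\Lambda Bu$ and
$$\begin{aligned}U={}&(z^\top y)G-\{\psi(v)^\top z\}\,\omega^\top y+\sum_i\tau'(v_i)w_iz_iy_i\\
&-\beta_j\sum_i\tau(v_i)(1-w_i^2)(z^\top u-z_iu_i)+\beta_j\sum_{l\in\mathcal M}\psi_l^\top Bx_l+\beta_j\Gamma.\end{aligned} \tag{A.9}$$
Here $\Gamma$ is the sum of $\psi_l^\top Bx_l$ over the unselected irrelevant columns. Since $G$ and $B$ are $\mathcal G_K$-measurable, we may replace $\Gamma$ by its conditional expectation given $\mathcal G_K$, and we do so.

*Step 2* (The unselected columns). We have $\int\psi(x)^\top Bx\,F(dx)=\operatorname{tr}B=0$. Thus the integral over $\mathcal R_K^c$ is minus the integral over $\mathcal R_K$. By Lemma 2(a), Hölder's inequality, and $d^{1/L}=e$,
$$|\Gamma|\le de^\Xi F(\mathcal R_K)^{1-1/L}\|\psi(x)^\top Bx\|_{(L)}\le Ce^\Xi(1+d\Xi)\,h\,(\sqrt L\|\omega\|+L\|\omega\|_\infty).$$
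The moment norm is over $x\sim F$ with $B$ fixed, and the last step uses (A.4) and Cauchy–Schwarz. Hence $|\Gamma|\lesssim hKL$ w.o.p. The same bound and $Ee^{d\Xi/4}\le2^K$ show that $EU^2+EV^2$ is at most a power of $n$.

*Step 3* (The remaining terms). By (A.1)–(A.3), w.o.p.,
$$|G|\lesssim\sqrt{nL},\qquad|z^\top y-1|\lesssim\beta_j\sqrt{h/L},\qquad|\psi(v)^\top z|\lesssim\sqrt{h/L},$$
$$|\omega^\top y|+|\omega^\top u|\le n^{o(1)}L,\qquad\sum_i|z_iy_i|\le n^{o(1)}.$$
The first line of (A.9) is therefore $G+O(n^{o(1)}\sqrt L)$. Using $\|w\|^2\le L$, (A.3), and Step 2, the second line differs from $-\beta_j\mu$ by $\lesssim\beta_jhKL$. Also,
$$V=(w^\top\omega)(z^\top y)-(w^\top z)(\omega^\top y)+\beta_j(v^\top\Lambda\omega)(z^\top u)-\beta_j(v^\top\Lambda z)(\omega^\top u),$$
and each term has absolute value at most $n^{o(1)}L$. Put $G_0=G-\beta_j\mu_0$. We conclude that w.o.p.
$$|U-G_0|\le\Delta',\qquad|V|\le L^{7/6}, \tag{A.10}$$
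for a nonrandom $\Delta'$ with $L^{2/3}\le\Delta'\lesssim\beta_j(\Delta+hKL)+L^{2/3}$.

*Step 4* (The tail bound). In (A.8), choose
$$\zeta(G)=\big[1+\exp\{-(G_0-3\Delta')/(2\sqrt L)\}\big]^{-1},$$
so that $0\le\zeta'\le\zeta/(2\sqrt L)$. If (A.10) holds and $G_0\ge2\Delta'$, then $\zeta U-\zeta'V\ge\zeta L^{2/3}/2$. If $G_0<2\Delta'$, then $\zeta\le\exp(-L^{1/6}/2)$.

By the second moment bound, the event $G_0<2\Delta'$ and the failure of (A.10) together contribute $O(n^{-A})$ to $E(\zeta U-\zeta'V)$, for every $A$. This expectation is zero, and $\zeta\ge1/2$ when $G_0\ge3\Delta'$. Hence $G_0<3\Delta'$ w.o.p. Replacing $u$ by $-u$ gives the other tail. ∎

## APPENDIX B: PROOF OF THEOREM 1

Here and in Appendix C, $\eta=(\log n)^{-C_0}$ for a large constant $C_0$ depending on $\theta$. The exponents hidden in $\lesssim$ do not depend on $C_0$.

*Part (a).* Fix $j$ with $0<\beta_j\le\eta^2L/n$, and consider the $(\mathcal T\setminus\{j\})$-path with $K=K_n$. It suffices to prove that w.o.p. $g_k(v)<g_k$ for every $k<K$. Let $q=2$ if $\theta\le2$, and $q=p$ otherwise. Then $q>1$ and $q\ge p$.

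We first show that, for equivariant $a$,
$$\sum_i\rho_q(a_i)\le L\ \text{ w.o.p.}\quad\Longrightarrow\quad|v^\top a|\le L/\log^2n\ \text{ w.o.p.} \tag{B.1}$$
Take $u=\eta a$, so that $\sum_i\rho_p(u_i)\le\eta^qL$. Apply Lemma 3 with $I=\{1,\ldots,n\}$ and $h=1$. By (A.3), (A.5), and Lemma 1(b), $|\mu|\lesssim n+\sqrt{KnL}\lesssim n$. Hence $|v^\top w|\lesssim\eta^2L$. By (A.2), $|v^\top(u-w)|\lesssim\eta^qL$. It follows that $|v^\top a|\lesssim\eta^{q-1}L$, which proves (B.1) for large $C_0$.

The vectors $(r_k-r_{k+1})/g_k$, $k<K$, form an orthonormal basis of the span of the selected columns. Applying (B.1) to $\sqrt L$ times each of them gives
$$\|v-Q_kv\|^2\le KL/\log^4n=o(n).$$
Thus $\|Q_kv\|\ge\sqrt n/2$.

Next, let $t_k$ solve $\sum_i\rho_q(r_{ki}/t_k)=L$. Put $b=r_k/t_k$ and $m_i=\rho_q(b_i)/b_i$, with $m_i=0$ if $b_i=0$. Since $(q-1)\theta\le q\le2$, both $\chi(m_i)$ and $m_i^2$ are at most $\rho_q(b_i)$. Lemma 2(b) gives
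$$Lt_k=m^\top r_k\le C\sqrt n\,g_k.$$
Therefore (B.1) applies to the equivariant vector $a=Lr_k/(C\sqrt n\,g_k)$. It yields $|v^\top r_k|\le C\sqrt n\,g_k/\log^2n$, and so $g_k(v)<g_k$.

*Part (b).* Now $\|\varepsilon\|^2=L$, and (C3) gives $\|X\beta\|=o(\sqrt L)$ w.o.p. Put $\hat Y=Y/\|Y\|$. For $j\in\mathcal T$, the identity $v^\top Y=\beta_j\|v\|^2+v^\top(Y-\beta_jv)$ shows that $|v^\top\hat Y|\le\sqrt L/5$ w.o.p.

Consider the $\emptyset$-path. Given $X_{\mathcal T}$, its law is invariant under orthogonal maps that fix $Y$. In computing $P\{g_k(v)\ge g_k\}$, we may therefore replace $v$ by
$$\tilde v=c_1v'+c_2\hat Y.$$
Here $v'$ is an independent standard normal vector, and $c_1>0$ and $c_2$ are chosen to preserve the norm of $v$ and its inner product with $Y$. W.o.p., $c_1=1+o(1)$ and $|c_2|\le\sqrt L/4$.

For $k\le n-2$, put $\hat r=r_k/\|r_k\|$ and $\Pi=Q_k-\hat r\hat r^\top$, so that $\Pi Y=0$. The inequality $g_k(x)\ge g_k$ has the form $\|\Pi x\|\le t|x^\top\hat r|$, where $t>0$ is determined by the path. Under $F$, $\Pi x$ and $x^\top\hat r$ are independent. Lemma 2(a) gives, w.o.p.,
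$$F(|x^\top\hat r|>\sqrt L)\,F(\|\Pi x\|\le t\sqrt L)\le4n/d.$$
The first factor is at least $d^{-3/5}$, so the second is at most $d^{-1/3}$. W.o.p. we also have $|\tilde v^\top\hat r|\le\sqrt L/2$. Thus $g_k(\tilde v)\ge g_k$ forces $\|\Pi v'\|\le t\sqrt L$, which has conditional probability at most $d^{-1/3}$. A union over $j$ and $k$ finishes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 2

Assume $\beta_{\min}\ge\eta^{-9}L/n$. All random inequalities in this appendix hold w.o.p.

### C.1 The Case $\theta\ge2$

Following Tropp and Gilbert (2007), run FR on the relevant columns only. Its residuals are independent of the irrelevant columns. We show that no irrelevant column would win at any step $k<d_0$.

Let $\hat\beta$ be the least squares estimator on $\mathcal T$. Then $\hat\beta_j-\beta_j=x_j^\top Q\varepsilon/\|Qx_j\|^2$, where $Q$ projects off the other relevant columns. Since $\|\varepsilon\|\le2L$, Lemma 1(a) gives $|\hat\beta_j-\beta_j|\lesssim L/n$. Hence $|\hat\beta_j|\ge\beta_{\min}/2$.

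Let $\mathcal U=\mathcal T\setminus\mathcal S^{(k)}$. We have
$$r_k=\varepsilon-X_{\mathcal T}(\hat\beta-\beta_{\mathcal T})+Q_kX_{\mathcal U}\hat\beta_{\mathcal U},\qquad
\hat\beta_{\mathcal U}^\top X_{\mathcal U}^\top r_k=\|Q_kX_{\mathcal U}\hat\beta_{\mathcal U}\|^2\ge n\|\hat\beta_{\mathcal U}\|^2/4.$$
Consequently, $t=\max_{l\in\mathcal U}|x_l^\top r_k|$ satisfies
$$t\ge\frac{n\|\hat\beta_{\mathcal U}\|}{4|\mathcal U|^{1/2}}\ge\frac{n\beta_{\min}}8,\qquad\|r_k-\varepsilon\|\lesssim t\sqrt{d_0/n}.$$

Since $p$ and $\theta$ are conjugate, $|\varepsilon_iX_{il}|\le|\varepsilon_i|^p+|X_{il}|^\theta$. The argument for (A.4) therefore gives $\max_l|x_l^\top\varepsilon|\le CL$. By independence and the sub-Gaussian form of (A.4),
$$\max_{l\notin\mathcal T}|x_l^\top r_k|\le CL+C\sqrt L\,\|r_k-\varepsilon\|=o(t).$$
The denominators $\|Q_kx_l\|$ are at least $\sqrt n/2$ for irrelevant columns, by Lemma 1(a), and at most $\sqrt{2n}$ for relevant ones. Thus $\mathcal S^{(d_0)}=\mathcal T$.

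### C.2 The Case $\theta<2$

Here $p=\theta$ and $\chi=\rho_p$. Put $K=\lfloor\eta^8n/L\rfloor$. By (C3), $K\ge d_0n^c$.

*Step 1* (Splitting the errors). Let $I_0=\{i:|\varepsilon_i|^{2-\theta}>\eta^{-4}\}$. Write $\varepsilon=a+b$, where $b$ agrees with $\varepsilon$ on $I_0$ and vanishes elsewhere. Then $\|a\|\le\eta^{-2}\sqrt L$ and $b_J=0$.

If $L_{I_0}\ge\eta^2L$, take $z=z^{I_0}$ and $\lambda=1$. In this case $\|z\|^2\le\eta^4/L_{I_0}\le\eta^2/L$. Otherwise take $z=z^{\{1,\ldots,n\}}$ and $\lambda=\eta$. In both cases, using the sub-Gaussian form of (A.4) for the last inequality,
$$\sum_i\chi(b_i/\lambda)\le L,\qquad\lambda h\le\eta^{-2},\qquad\max_l|z^\top\psi_l|\le C\eta/\lambda. \tag{C.1}$$
Put $R=\lambda\sqrt{n/K}\,\log n$, and note that $\|a\|\le R/2$.

*Step 2* (FR absorbs the large errors). This step adapts the greedy approximation argument of Barron, Cohen, Dahmen, and DeVore (2008). Consider a $\mathcal T'$-path, and put $a'=a+X_{\mathcal T\setminus\mathcal T'}\beta_{\mathcal T\setminus\mathcal T'}$. We claim that
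$$\|r_k\|\le\max(2\|a'\|,R,\beta_{\min})\qquad\text{for }K/2\le k\le K. \tag{C.2}$$
Let $\mathcal U=\mathcal T'\setminus\mathcal S^{(k)}$. On the rows $J$, the vector $r_k-a'$ is a combination of at most $2K$ columns, with coefficients $\beta_{\mathcal U}$ on $\mathcal U$. Lemma 1(a) gives
$$\sqrt n\,\|\beta_{\mathcal U}\|/2\le\|r_k\|+\|a'\|. \tag{C.3}$$

Suppose that $k<K$ and $\|r_k\|\ge\max(2\|a'\|,R)$. Then $\sum_{l\in\mathcal U}|\beta_l|\|x_l\|\le C\sqrt{d_0}\|r_k\|$. Since $Q_kb=r_k-Q_ka'-Q_kX_{\mathcal U}\beta_{\mathcal U}$, also $\|Q_kb\|\le C\sqrt{d_0}\|r_k\|$. Now expand
$$\|r_k\|^2=r_k^\top a'+r_k^\top b+r_k^\top X_{\mathcal U}\beta_{\mathcal U}.$$
The first term is at most $\|r_k\|^2/2$. Bound the second by Lemma 2(b) with $m=b/\lambda$, and the third by $|x_l^\top r_k|\le g_k\|x_l\|$. This gives
$$\|r_k\|^2\le Cg_k(\sqrt{d_0}\|r_k\|+\lambda\sqrt n)\le Cg_k\|r_k\|\sqrt K/\log n.$$
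Each such step multiplies $\|r_k\|^2$ by at most $1-c\log^2n/K$. By (C4), $\|Y\|\le n^C\beta_{\min}$. After $K/2$ such steps the residual norm would be below $\beta_{\min}$, which proves (C.2).

*Step 3* (A step with a small gain). Apply (C.2) and (C.3) to the full path, for which $a'=a$. They show that every $j$ with $\sqrt n|\beta_j|>5R$ is selected by step $K$.

Fix any remaining $j\in\mathcal T$, and consider the $(\mathcal T\setminus\{j\})$-path. Now $\|a'\|=\|a+\beta_jv\|\le8R$, so $\|r_k\|\le16R$ for $K/2\le k\le K$. Let $\kappa$ be the first minimizer of $g_k$ over $K/2\le k<K$. The squared gains telescope, so
$$g_\kappa\le CR/\sqrt K\lesssim\sqrt n/K\lesssim\eta\sqrt n\,\beta_j. \tag{C.4}$$

*Step 4* (The signal survives). Put $s=16R/\sqrt L\asymp\lambda\eta^{-4}\log n$ and $u=r_\kappa/s$. This vector is equivariant and tame. It has the form $u=y/s-X_{\mathcal M}\gamma$, with $\mathcal M$ as in Lemma 3. Lemma 1(a) gives $\|\gamma\|\le3\sqrt{L/n}$, and we have $\beta_j/s\le\sqrt{L/n}$. The hypotheses of Lemmas 1(c) and 3 therefore hold.

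By Lemma 1(c) and (A.5), the sum of the first two terms of $\mu$ differs by $\lesssim hKL$ from
$$(\operatorname{tr}D)\,z^\top(u+X_{\mathcal M}\gamma)=(\operatorname{tr}D)\,z^\top y/s=(n/s)\{1+O(n^{-1/3})\}.$$
By Lemma 1(b) and (C.1), the third term has absolute value $\lesssim(\eta/\lambda)\sqrt{KnL}$. Our choices give
$$shKL\lesssim\lambda h\eta^4n\le\eta^2n,\qquad s(\eta/\lambda)\sqrt{KnL}\lesssim\eta n.$$
Thus $|\mu-n/s|\lesssim\eta n/s$. Lemma 3 and the bound $|v^\top(u-w)|\lesssim L$ now yield
$$|v^\top r_\kappa-n\beta_j|\lesssim\eta n\beta_j+sL\lesssim\eta n\beta_j.$$
For large $C_0$, it follows that $g_\kappa(v)\ge\sqrt n\,\beta_j/3$, which exceeds $g_\kappa$ by (C.4). The full path therefore selects $j$ by step $\kappa+1\le K$. A union over $j$ finishes the proof. ∎

## APPENDIX D: PROOF OF THEOREM 3

The upper bound is Theorem 2. For the lower bound, note that $\|\varepsilon\|=L^{1/\theta}$. Choose $\delta$ so small that
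$$n^\delta\sqrt L\le\min(\|\varepsilon\|,n^{1/2-c})$$
for some $c>0$. Consider the $\emptyset$-path with $K=\lfloor n^{1-2\delta}/L\rfloor$, and take $z=z^{\{1,\ldots,n\}}=\varepsilon/\|\varepsilon\|^2$. The following estimates hold w.o.p. for all $k<K$.

Write $r_k=\varepsilon+X_{\mathcal S^{(k)}\cup\{j\}}\gamma$. Since $\varepsilon_J=0$, Lemma 1(a) gives $\|\gamma\|\le2\|r_k\|/\sqrt n$. By (A.5),
$$1=z^\top\varepsilon\le\|r_k\|\big(\|\varepsilon\|^{-1}+C\sqrt{K/n}\big).$$
Hence $\|r_k\|\ge cn^\delta\sqrt L$, and $\beta_j\|v\|=o(\|r_k\|)$. It follows that $\varepsilon^\top r_k\ge\|r_k\|^2/2$ and $\|Q_k\varepsilon\|\le2\|r_k\|$. Lemma 2(b), with $m=\varepsilon$, gives
$$\sqrt n\,g_k\ge c\|r_k\|\min(\|r_k\|,\sqrt n)\ge cn^\delta\sqrt L\,\|r_k\|.$$

Apply Lemma 3 to $u=\sqrt L\,r_k/\|r_k\|$. Since $|z^\top u|\le n^{-\delta}$, (A.5) and Lemma 1(b) give $|\mu|\lesssim n^{1-\delta}+\sqrt{KnL}\lesssim n^{1-\delta}$. Together with (A.2), this yields $|v^\top u|\lesssim L$, that is, $|v^\top r_k|\lesssim\sqrt L\|r_k\|$. Finally, $\|Q_kv\|\ge\sqrt n/2$ by Lemma 1(a). Thus $g_k(v)<g_k$ for all $k<K$. ∎

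## APPENDIX E: PROOF OF COROLLARY 1

Put $\bar p=\max(p,\alpha)$. By Theorems 1 and 2, it suffices to show that $s_p=n^{1/\alpha+o_P(1)}L^{-1/\bar p}$.

Since $\rho_p(t)\le|t|^{\bar p}$, for every $0<\alpha'<\alpha$ we have
$$s_pL^{1/\bar p}\le\|\varepsilon\|_{\bar p}\le\Big(\sum_i|\varepsilon_i|^{\alpha'}\Big)^{1/\alpha'}=O_P(n^{1/\alpha'}).$$
Conversely, (3.1) implies that $s_p$ is at least $\|\varepsilon\|_\infty L^{-1/p}$ and at least the $\lceil L\rceil$th largest absolute error. For $\alpha<2$, these quantities have orders $n^{1/\alpha}L^{-1/p}$ and $(n/L)^{1/\alpha}$ in probability. For $\alpha=2$, a positive fraction of the absolute errors exceed a positive constant with probability tending to one, and then (3.1) gives $s_p\ge c\sqrt{n/L}$. ∎
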